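# Gene Regulatory Network Inference as Gaussian Elimination

Claude

*Autonomous unpublished manuscript*

## Abstract

The OTTER objective infers a bipartite network from its two projections. It has exponentially many global minima, one for each choice of signs of the singular values, and an initial guess has to decide among them. We ask which signs gradient flow reads from a generic guess, and how often they are right. If the guess is scaled down sufficiently, the flow returns the signs of the pivots of Gaussian elimination, whereas the spectral method returns the signs of the diagonal entries. For a guess corrupted by Gaussian noise of variance $\sigma^2$, this produces a sharp threshold for exact recovery at $\sigma^2\sum_k d_k^{-2}=1$, where the $d_k$ are the singular values of the network. Above the threshold, the sign errors follow an explicit arctangent law. No choice of scale, regularization or stopping time then makes gradient flow reliable, although the spectral method can remain exact at much higher noise. The last statement rests on a closed formula for the probability that Gaussian noise changes the sign of a determinant.

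## 1 Introduction

A gene regulatory network records which transcription factors act on which genes. It is a weighted bipartite graph, represented by a matrix $W\in\mathbb R^{n\times m}$ with $n\le m$. The network is hard to measure, but protein interactions $P\approx WW^T$ and gene co-expression $C\approx W^TW$ are accessible. Weighill et al. [14] proposed to estimate $W$ by minimizing the OTTER objective

$$f(W)=\frac{1-\lambda}{4}\|WW^T-P\|^2+\frac{\lambda}{4}\|W^TW-C\|^2+\frac{\gamma}{2}\|W\|^2, \tag{1}$$

where $\|\cdot\|$ is the Frobenius norm.

For simple spectra, the projections determine $W$ up to $n$ signs. These must come from an initial guess $W_0$, in practice derived from binding motifs. The spectral method of [14] picks the minimizer nearest to $W_0$. Gradient flow was shown there to make the same choice when $W_0$ already has the singular vectors of a minimizer. A noisy guess almost never does. We determine what the flow does with such a guess.

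**Contributions** 1) We prove that gradient flow from a small multiple of a generic $W_0$ converges to a global minimum, and we identify this minimum by Gaussian elimination. 2) We compute the exact probability that Gaussian noise changes the sign of a determinant. 3) We locate the sharp noise threshold for exact recovery and show that no initialization scale improves it. 4) We prove a Cauchy limit law for the pivots of a noisy diagonal matrix, which gives the recovery loss above the threshold.

**Related work** The recovery guarantee and the aligned solution in [14, Props. 2 and 3] are our starting point. The OTTER flow is a relative of Brockett's sorting flow [3] and of the Oja–Brockett flow, whose Hessians are computed in [17]. Triangular factorizations are a classical tool for the Toda flow [12], and Liu and Liu [8] describe the stable manifolds of Oja's flow through corner submatrices. Small initialization is known to induce greedy, mode-by-mode learning in matrix and tensor factorization [5, 7, 15]. Our question concerns the signs left by this process, which the loss cannot distinguish. To our knowledge, it has not been answered for (1).

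Pivots of centered Gaussian matrices are analyzed in [13, 16], and tail bounds for shifted matrices appear in [10]. We borrow the description of a pivot through a kernel vector from this literature. The closest limit law is due to Bousseyroux, Bouchaud and Potters [2], who treat a complex Gaussian matrix shifted by a multiple of the identity. Signs require real matrices, and we allow general singular values. Osman [9] proves that the eigenvector entries of real random matrices are asymptotically Gaussian after averaging over nearby eigenvalues. The spherical measure and the self-consistent equation that we use occur there too.

The quantity $\sigma^2\sum_k d_k^{-2}$ is known to mark the spectral edge of a deformed random matrix [1]. Hu, Song and Wu [4] use it, together with a determinant weighting related to ours, to determine the expected least singular value up to constant factors. We need, and obtain, exact sign probabilities and limit distributions.

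## 2 Theoretical framework

Write $P=UD_pU^T$ and $C=VD_cV^T$ with orthogonal $U,V$ and eigenvalues in descending order. We assume that all eigenvalues of $P$ and the $n$ largest eigenvalues of $C$ are simple. Unless stated otherwise, $0<\lambda<1$. Set

$$A=(1-\lambda)D_p-\gamma I=\operatorname{diag}(a_i),\qquad B=\lambda D_c=\operatorname{diag}(b_j),$$

$$\mu_k=a_k+b_k,\qquad w_k=\sqrt{\max(\mu_k,0)}.$$

In the coordinates $X=U^TWV$, the gradient flow $\dot W=-\nabla f(W)$ becomes

$$\dot X=AX+XB-XX^TX. \tag{2}$$

For $s\in\{\pm1\}^n$, let $W_s=U\,[\operatorname{diag}(s_kw_k),\,0]\,V^T$. Every $W_s$ is a global minimizer of $f$.

Let $M=U^TW_0V$. We denote its leading $k\times k$ block by $M^{[k]}$ and put $\Delta_k=\det M^{[k]}$, with $\Delta_0=1$. The ratios $\Delta_k/\Delta_{k-1}$ are the pivots of Gaussian elimination without row exchanges. All proofs are in the supplement.

### 2.1 The minimum selected by gradient flow

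**Theorem 1.** *Assume that $\Delta_1,\dots,\Delta_n$ are nonzero. There is $\varepsilon_0>0$ such that, for every $0<\varepsilon<\varepsilon_0$, the gradient flow started at $\varepsilon W_0$ converges to $\widehat W:=W_s$, where*

$$s_k=\operatorname{sign}(\Delta_k/\Delta_{k-1}). \tag{3}$$

The signs do not depend on $\lambda$, on $\gamma$, or on the eigenvalues beyond their order. The spectral method uses $\operatorname{sign}(M_{kk})$ instead. The two rules agree for diagonal $M$, the case solved in [14]. For $M=\left(\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\right)$, the spectral method returns $(+,+)$ and the flow returns $(+,-)$.

The proof uses the fact that (2) remains polynomial in the coordinates of the triangular factorization of $X$. In these coordinates one can follow the trajectory past all the saddles that it visits.

### 2.2 A sharp threshold for network recovery

We now adopt the noise model of [14, Prop. 2]. The true network $W^*$ has singular values $d_1>\dots>d_n>0$, we take $\gamma=0$, and

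$$P=W^*W^{*T},\qquad C=W^{*T}W^*,\qquad W_0=W^*+\sigma G,$$

where $G$ has independent standard normal entries. Choose $U,V$ from a singular value decomposition of $W^*$. Then $M^{[n]}$ is $D=\operatorname{diag}(d_k)$ plus independent $\mathcal N(0,\sigma^2)$ noise. Theorem 1 applies almost surely, and

$$\|\widehat W-W^*\|^2=4\sum_k d_k^2\,\mathbf 1\{s_k=-1\}. \tag{4}$$

Throughout, $\Phi$ is the standard normal distribution function and $g_1,g_2,\dots$ are independent standard normal variables. Let $\zeta_k$ be the absolute value of the last coordinate of a unit kernel vector of the upper left $(k-1)\times k$ block of $M$, with $\zeta_1=1$.

**Proposition 2.** *For each $k$ there is a standard normal $\xi_k$, independent of the first $k-1$ rows of $M$, such that*

$$\Delta_k/\Delta_{k-1}=d_k+\sigma\xi_k/\zeta_k. \tag{5}$$

*Moreover,*

$$\mathbb P(\Delta_k<0)=\frac12\,\mathbb P\Big(\sigma^2\sum_{i\le k}\frac{g_i^2}{d_i^2}>1\Big). \tag{6}$$

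By (5), the flow gets sign $k$ wrong with probability $\mathbb E\,\Phi(-d_k\zeta_k/\sigma)$. The spectral method does so with probability $\Phi(-d_k/\sigma)$. Since $\zeta_k<1$ almost surely for $k\ge2$, the flow is strictly worse on every sign but the first, at every noise level.

To measure the gap, define

$$\rho_k=\sigma^2\sum_{i\le k}d_i^{-2},\qquad r_k=\sum_{i\le k}(d_k/d_i)^4.$$

The number $r_k$ is an effective count of the preceding singular values that are comparable to $d_k$. It is of order $k$ for well-conditioned networks and for power-law spectra. Limits below refer to arbitrary sequences of instances, in which all parameters may vary.

**Theorem 3.**

*(a) If $\rho_n<1$, then*

$$\mathbb P(\widehat W=W^*)\ge1-\frac{8}{(1-\rho_n)^4\,r_n}.$$

*(b) On the event $\Delta_n<0$, the flow started at $\varepsilon W_0$ satisfies $\|W(t)-W^*\|\ge d_n$ for all $\varepsilon>0$, $\lambda\in[0,1]$, $\gamma\ge0$ and $t\ge0$. If $\rho_n>1$, this event has probability at least*

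$$\frac12-\frac{\rho_n^2}{(\rho_n-1)^2\,r_n}.$$

*(c) If $r_n\to\infty$ and $\liminf\rho_n>1$, then $\mathbb P(\widehat W=W^*)\to0$.*

Thus, when $r_n\to\infty$, the probability that $\widehat W=W^*$ drops from one to zero at

$$\sigma_c=\Big(\sum_{k\le n}d_k^{-2}\Big)^{-1/2}.$$

Part (b) includes the unscaled initialization $\varepsilon=1$. Above $\sigma_c$, even an oracle that tunes all parameters after seeing $W^*$ and $W_0$ fails with probability at least $\frac12-o(1)$. Small initialization therefore attains the best threshold available to gradient flow.

### 2.3 The recovery loss above the threshold

If $\rho_k>1$, let $\eta_k$ be the positive solution of

$$\sigma^2\sum_{i\le k}\frac1{d_i^2+\eta_k^2}=1. \tag{7}$$

Otherwise set $\eta_k=0$.

**Theorem 4.** *Assume that $r_k\to\infty$. If $\liminf\rho_k>1$, then*

$$\frac{\eta_k\zeta_k}{\sigma}\Rightarrow|g_1|,\qquad \frac{\Delta_k/\Delta_{k-1}-d_k}{\eta_k}\Rightarrow\text{standard Cauchy}.$$

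*Whenever $\rho_k$ stays bounded away from $1$, on either side,*

$$\mathbb P(s_k=-1)=\frac1\pi\arctan\frac{\eta_k}{d_k}+o(1). \tag{8}$$

The signs are reliable until the cumulative noise $\rho_k$ reaches one. Later signs can be wrong with probability close to $\frac12$ even when $d_k$ is much larger than $\sigma$.

**Corollary 5.** *If $n\to\infty$ and $d_1/d_n$ stays bounded, then for any noise levels*

$$\mathbb E\|\widehat W-W^*\|^2=\frac4\pi\sum_k d_k^2\arctan\frac{\eta_k}{d_k}+o(\|W^*\|^2).$$

*If moreover $d_1/d_n\to1$ and $\rho_n\to\rho\in(1,\infty)$, the expected fraction of wrong signs tends to*

$$\frac1\pi\Big(\arctan\sqrt{\rho-1}-\frac{\sqrt{\rho-1}}{\rho}\Big). \tag{9}$$

## 3 Relation to the spectral method

Suppose that all singular values are close to $d$. The spectral method fails with probability at most $n\Phi(-d_n/\sigma)$, so it tolerates noise up to about $d/\sqrt{2\log n}$. Gradient flow tolerates only $d/\sqrt n$. Table 1 shows the loss in between.

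**Table 1:** Limiting fraction of wrong signs for an asymptotically flat spectrum.

| $\sigma^2/\sigma_c^2$ | 1/2 | 2 | 4 | 10 | 100 |
|---|---|---|---|---|---|
| Spectral method | 0 | 0 | 0 | 0 | 0 |
| Flow from small initialization | 0 | 0.09 | 0.20 | 0.30 | 0.44 |

For instance, take $n=1636$, the number of transcription factors in [14], with a nearly flat spectrum and $\sigma=d/5$. The spectral method is exact with probability above $0.999$. By (6) and Theorem 3(b), with probability almost exactly $\frac12$ gradient flow fails at every scale. The limit formula (9) evaluates to $0.42$.

## 4 Discussion

Gradient flow and the spectral method choose from the same set of minimizers but use the prior differently. The flow eliminates each learned mode from the remaining ones, and each elimination passes off-diagonal noise on to later signs. With accurate projections, it is therefore better to set the signs spectrally. This is consistent with the synthetic experiments in [14], where the spectral method does better when $P$ and $C$ carry little noise.

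Our results concern the continuous flow and do not cover ADAM. The constant $\varepsilon_0$ depends on the instance and may be very small when eigenvalue gaps are small. Theorem 1 allows noisy projections, whereas the recovery results assume exact ones. At the scale $\varepsilon=1$ we prove the obstruction in Theorem 3(b), but we do not determine the individual signs.

# Supplement

We write $|\cdot|$ for the Euclidean norm of a vector.

## A Proof of Theorem 1

**Minimality.** Let $t_1\ge\dots\ge t_n$ be the singular values of $X$. Up to an additive constant,

$$f=\tfrac14\sum_k t_k^4-\tfrac12\operatorname{tr}(AXX^T)-\tfrac12\operatorname{tr}(BX^TX).$$

The trace of a product of two symmetric matrices is at most the inner product of their ordered spectra. Hence this expression is at least $\sum_k(t_k^4/4-\mu_kt_k^2/2)\ge-\sum_kw_k^4/4$. Each $W_s$ attains the bound.

**Triangular coordinates.** Let $L$ be $n\times n$ lower triangular and $R$ be $n\times m$ upper trapezoidal, both with unit diagonal. Let $\Pi=\operatorname{diag}(x_1,\dots,x_n)$. Split

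$$K=RR^T\,\Pi\,L^TL=K_-+K_0+K_+$$

into its strictly lower, diagonal and strictly upper parts. Consider the polynomial system

$$\begin{aligned}
\dot L&=AL-LA-L\Pi K_-,\\
\dot\Pi&=(A+B^{[n]})\Pi-\Pi K_0\Pi,\\
\dot R&=RB-B^{[n]}R-K_+\Pi R.
\end{aligned}\tag{10}$$

It preserves the shapes of the three factors. By the product rule, $X=L\Pi R$ satisfies $\dot X=AX+XB-L\Pi K\Pi R$, which is (2).

Since the leading minors are nonzero, $M=L_0\Pi_0R_0$ with $\Pi_0=\operatorname{diag}(\Delta_k/\Delta_{k-1})$. The flow from $\varepsilon W_0$ is therefore given by the solution of (10) from $(L_0,\varepsilon\Pi_0,R_0)$, as long as that solution exists.

**Linearization.** Collect the free entries of $L$ and $R$ in a vector $z$. For $j<i\le n$ and bounded $x$,

$$K_{ij}=x_iL_{ij}+x_jR_{ji}+O(|z|^2),\qquad K_{ji}=x_jL_{ij}+x_iR_{ji}+O(|z|^2).$$

Thus, uniformly for $|z|\le1$ and $|x_k|\le w_k+1$,

$$\dot z=-H(x)z+O(|z|^2),\qquad \dot x_k=x_k(\mu_k-x_k^2+e_k),\qquad e_k=O(|z|). \tag{11}$$

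Here $H(x)$ is symmetric and block diagonal. On an entry $R_{ji}$ with $i>n$, it acts as the scalar $b_j-b_i>0$. On a pair $(L_{ij},R_{ji})$ with $j<i\le n$, it acts as

$$\begin{pmatrix}\alpha+x_i^2&x_ix_j\\x_ix_j&\beta+x_i^2\end{pmatrix},\qquad\alpha=a_j-a_i>0,\quad\beta=b_j-b_i>0.$$

We claim that $H(x)$ is positive definite whenever $|x_k|\in\{0,w_k\}$ for all $k$. This is clear for a block with $x_ix_j=0$. In any other block, $x_i^2=\mu_i$ and $x_j^2=\mu_j=\mu_i+\alpha+\beta$. Its trace is positive and its determinant is

$$(\alpha+\mu_i)(\beta+\mu_i)-\mu_i(\mu_i+\alpha+\beta)=\alpha\beta>0.$$

**Trapping.** By continuity, there are $\kappa>0$ and $\theta\in(0,1)$ such that $H(x)\succeq2\kappa I$ whenever each $|x_k|$ is within $\theta$ of $\{0,w_k\}$. We may assume that $\theta<w_k/2$ for all positive $w_k$. Let

$$Q=\{x:|x_k|\le w_k+\theta\text{ for all }k\}.$$

Choose $\delta\in(0,1)$ so that, for $x\in Q$ and $|z|\le\delta$, the quadratic remainder in (11) has norm at most $\kappa|z|$ and $|e_k|\le\theta^2/2$.

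Start in $Q$. As long as $|z|\le\delta$, two facts hold.

- The quantity $|x_k|$ strictly decreases at $w_k+\theta$, so $x$ stays in $Q$.
- If $w_k>0$, then $|x_k|$ increases at speed at least $\theta^3/2$ on $[\theta,w_k-\theta]$, so it crosses this interval at most once.

Hence $H(x(t))\succeq2\kappa I$ outside a set of times of measure at most $T_0=2\theta^{-3}\sum_kw_k$. Grönwall's inequality gives

$$|z(t)|\le\Gamma e^{-\kappa t}|z(0)|,\qquad\Gamma=\exp\big((2\kappa+\max\nolimits_Q\|H\|)\,T_0\big).$$

If $x(0)\in Q$ and $|z(0)|<\delta/\Gamma$, it follows that $|z|$ never reaches $\delta$. The solution then exists for all time, and $z(t)\to0$. By (11), a nonzero $x_k$ keeps its sign. Since $e_k\to0$, comparison with the logistic equation shows that $x_k^2\to\max(\mu_k,0)$.

**Entry.** For $\varepsilon=0$, the solution of (10) is $x=0$ together with

$$L_{ij}(t)=e^{-(a_j-a_i)t}L_{ij}(0),\qquad R_{ji}(t)=e^{-(b_j-b_i)t}R_{ji}(0)\qquad(j<i).$$

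Choose $T$ with $|z(T)|<\delta/\Gamma$. By continuous dependence on initial data, for all small $\varepsilon>0$ the solution exists on $[0,T]$ and satisfies $x(T)\in Q$ and $|z(T)|<\delta/\Gamma$. No $x_k$ vanishes on $[0,T]$, because $\{x_k=0\}$ is invariant under (10). Applying the trapping argument from time $T$ gives $L\to I$, $R\to[I,0]$ and $x_k\to s_kw_k$. ∎

In the remaining proofs we divide $M$, $d_k$ and $\eta_k$ by $\sigma$ for all probability calculations, and so take $\sigma=1$.

## B Proof of Proposition 2

Equation (5) is immediate for $k=1$. For $k\ge2$, let $N$ be the upper left $(k-1)\times k$ block of $M$. Define its cofactor vector $c\in\mathbb R^k$ by

$$\langle c,x\rangle=\det\begin{pmatrix}N\\x^T\end{pmatrix}.$$

Almost surely, $c$ spans $\ker N$. Also $c_k=\Delta_{k-1}$ and $\zeta_k=|c_k|/|c|$. The last row of $M^{[k]}$ is $(0,\dots,0,d_k)$ plus a standard normal vector $g$ that is independent of the earlier rows. Thus $\Delta_k=d_kc_k+\langle c,g\rangle$. This is (5), with $\xi_k=\operatorname{sign}(c_k)\langle c,g\rangle/|c|$.

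For (6), write $Y=M^{[k]}$ and $D_k=D^{[k]}$. A linear change of variables gives

$$\operatorname{sign}\det Y=(2\pi)^{-k/2}\int_{\mathbb R^k}\det Y\,e^{-|Yx|^2/2}\,dx.$$

With $|\det Y|$ in place of $\det Y$, the right side equals one. We may therefore exchange the integral and the expectation.

Fix $x$ and put $T=(I+xx^T)^{-1}$. Completing the square shows that the density of $\mathcal N(\bar y,I)$ at $y$, multiplied by $e^{-\langle y,x\rangle^2/2}$, equals the density of $\mathcal N(T\bar y,T)$ multiplied by

$$(1+|x|^2)^{-1/2}\exp\Big(-\frac{\langle\bar y,x\rangle^2}{2(1+|x|^2)}\Big).$$

Apply this to each row of $Y$. The rows remain independent after reweighting. By multilinearity, their expected determinant is $\det(D_kT)=\det D_k/(1+|x|^2)$. Therefore

$$\mathbb E\operatorname{sign}\det Y=\frac{\det D_k}{(2\pi)^{k/2}}\int(1+|x|^2)^{-k/2-1}\exp\Big(-\frac{|D_kx|^2}{2(1+|x|^2)}\Big)dx.$$

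The map $x\mapsto y=x/\sqrt{1+|x|^2}$ is a bijection onto the open unit ball, with Jacobian $(1+|x|^2)^{-k/2-1}$. Hence

$$\mathbb E\operatorname{sign}\det Y=\frac{\det D_k}{(2\pi)^{k/2}}\int_{|y|<1}e^{-|D_ky|^2/2}\,dy=\mathbb P(|D_k^{-1}g|<1).$$

This is equivalent to (6). ∎

## C Proof of Theorem 3(a) and (b)

Since $d_k^2\rho_k=\sum_{i\le k}(d_k/d_i)^2\ge r_k$, we have

$$d_k^{-2}\le\rho_k/r_k,\qquad\sum_{i\le k}d_i^{-4}\le\rho_k^2/r_k. \tag{12}$$

**(a)** Suppose that $\rho_k<1$. For $j\le k$, put $t=(1-\rho_j)d_j^2/2$. Convexity gives $-\log(1-(1-\rho_j)x)\le-x\log\rho_j$ for $0\le x\le1$. Applying this with $x=d_j^2/d_i^2$ yields

$$\log\mathbb E\exp\Big(t\sum_{i\le j}g_i^2/d_i^2\Big)\le-\tfrac12d_j^2\rho_j\log\rho_j.$$

We have $1-\rho+\rho\log\rho\ge(1-\rho)^2/2$ on $(0,1]$, and $e^{-x}\le x^{-2}$ for $x>0$. So (6) and Markov's inequality give

$$\mathbb P(\Delta_j<0)\le\tfrac12e^{-d_j^2(1-\rho_j)^2/4}\le\frac{8}{d_j^4(1-\rho_k)^4}.$$

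The first $k$ signs are all positive exactly when $\Delta_1,\dots,\Delta_k$ are. A union bound and (12) give

$$\mathbb P(s_j=-1\text{ for some }j\le k)\le\frac8{(1-\rho_k)^4\,r_k}. \tag{13}$$

Take $k=n$.

**(b)** By (2), the block $Y=X^{[n]}$ satisfies $\dot Y=(A-XX^T)Y+YB^{[n]}$. Consequently,

$$\frac{d}{dt}\det Y=\operatorname{tr}(A+B^{[n]}-XX^T)\det Y.$$

If $\Delta_n<0$, then $\det Y(t)<0$ for all times and all parameters. The segment from $Y(t)$ to $D$ then contains a singular matrix. Every singular matrix has distance at least $d_n$ from $D$, so $\|W(t)-W^*\|\ge\|Y(t)-D\|\ge d_n$.

The sum in (6), for $k=n$, has mean $\rho_n$. By (12), its variance is at most $2\rho_n^2/r_n$. Chebyshev's inequality gives the stated probability. ∎

## D Proof of Theorem 4

Keep $N$ and $c$ from Section B, and let $\nu=c/|c|$. Let $u,v$ be independent vectors on the unit sphere of $\mathbb R^k$, each with the Bingham density proportional to $\exp(-\frac12\sum_{i<k}d_i^2u_i^2)$. We first express the law of $\nu$ exactly through $u$ and $v$.

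**Lemma 6.** *There are constants $\omega_1,\dots,\omega_k\ge0$ such that, for every bounded measurable even function $\phi$,*

$$\mathbb E\,\phi(\nu)=\sum_{j\le k}\omega_j\,\mathbb E\big[\phi(u)\,|\langle u,v\rangle|\,v_j^2\big].$$

*Proof.* The linear Blaschke–Petkantschin formula [11, Thm. 7.2.1] states that, for nonnegative measurable $h$ on $(k-1)\times k$ matrices,

$$\int h(N)\,dN=\frac12\int_{|x|=1}\int_{Nx=0}h(N)\,\big|\det(N|_{x^\perp})\big|\,dN\,dx.$$

Let $\bar N=\mathbb EN$. When $Nx=0$, we have

$$\|N-\bar N\|^2=|\bar Nx|^2+\|(N-\bar N)|_{x^\perp}\|^2.$$

The Gaussian density thus factors into a multiple of the Bingham density at $x$ and the density of $N|_{x^\perp}$. For every $N$ we also have $|\det(N|_{x^\perp})|=|\langle c,x\rangle|$, and this equals $|c|$ when $Nx=0$.

Put $F_q(x)=\mathbb E|\langle c,x\rangle|^q$. For a constant $\omega>0$, we obtain

$$\mathbb E\big[|c|^q\phi(\nu)\big]=\omega\,\mathbb E\big[\phi(u)F_{q+1}(u)\big],\qquad q=0,1. \tag{14}$$

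Taking $q=1$ and $\phi=|\langle x,\cdot\rangle|$ gives

$$F_1(x)=\omega\,\mathbb E\big[|\langle x,v\rangle|F_2(v)\big].$$

For $i<k$, changing the signs of row $i$ and column $i$ preserves the law of $N$. It negates $c_i$ and fixes the other cofactors. Hence $\mathbb E\,c_ic_j=0$ for $i\ne j$, and $F_2(v)=\sum_jv_j^2\,\mathbb Ec_j^2$. Substituting both formulas into (14) with $q=0$ proves the lemma, with $\omega_j=\omega^2\mathbb Ec_j^2$. ∎

Now assume that $r_k\to\infty$ and $\liminf\rho_k>1$. Write $\eta=\eta_k$ and set

$$\ell_i=\frac1{d_i^2+\eta^2}\ \ (i<k),\qquad\ell_k=\frac1{\eta^2},\qquad S=\operatorname{diag}(\ell_i),\qquad\tau=\Big(\sum_i\ell_i^2\Big)^{1/2}.$$

On the sphere, the density of $u$ is proportional to $\exp(-\frac12u^TS^{-1}u)$.

For $i\le k$ we have $(d_k^2+\eta^2)/(d_i^2+\eta^2)\ge d_k^2/d_i^2$. Summing this inequality and using (7) gives the first bound below. Summing its square then gives the second:

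$$\eta^2\ge(\rho_k-1)d_k^2,\qquad\frac{\tau^2}{\ell_k^2}\ge\sum_{i\le k}\frac{\eta^4}{(d_i^2+\eta^2)^2}\ge\Big(1-\frac1{\rho_k}\Big)^2r_k. \tag{15}$$

Thus $\max_i\ell_i=\ell_k=o(\tau)$. By (7), also $0\le\sum_i\ell_i-1\le\ell_k=o(\tau)$.

**Lemma 7.** *Let $y=S^{-1/2}u$, and let $g$ be standard normal in $\mathbb R^k$. For every fixed continuous $\psi:\mathbb R^2\to\mathbb R$ of polynomial growth,*

$$\mathbb E\,\psi(\langle e,y\rangle,\langle e',y\rangle)-\mathbb E\,\psi(\langle e,g\rangle,\langle e',g\rangle)\to0$$

*uniformly over deterministic unit vectors $e,e'$.*

*Proof.* As in [6], we write spherical integrals as densities of quadratic forms. For $h\in\mathbb R^k$, let $p_h$ be the density of $|S^{1/2}(g+h)|^2$. The density of $S^{1/2}(g+h)$ at $x$ is $\exp(\langle h,S^{-1/2}x\rangle-|h|^2/2)$ times that of $S^{1/2}g$. Integrating over the unit sphere gives

$$\mathbb E\,e^{\langle h,y\rangle}=e^{|h|^2/2}\,p_h(1)/p_0(1).$$

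Put $\beta_j=\ell_j/\tau$, so that $\sum_j\beta_j^2=1$ and $\max_j\beta_j\to0$. Fourier inversion gives

$$2\pi\tau\,p_h(1)=\int_{\mathbb R}e^{-\mathrm it/\tau}\prod_j(1-2\mathrm it\beta_j)^{-1/2}\,\exp\Big(\sum_j\frac{\mathrm it\beta_jh_j^2}{1-2\mathrm it\beta_j}\Big)dt.$$

Let $|h|$ stay bounded. The exponent of the last factor has nonpositive real part and modulus at most $|t|\,|h|^2\max_j\beta_j\to0$. For fixed $t$, the logarithm of the other factors is

$$\mathrm it\Big(\sum_j\ell_j-1\Big)\Big/\tau-t^2+O\big(|t|^3\max_j\beta_j\big)\to-t^2.$$

Once $\max_j\beta_j\le\frac14$, concavity of the logarithm bounds the modulus of the integrand by

$$\prod_j(1+4t^2\beta_j^2)^{-1/4}\le(1+t^2/4)^{-4}.$$

This justifies the inversion. Dominated convergence gives $2\pi\tau p_h(1)\to\sqrt\pi$. Hence $\mathbb E\,e^{\langle h,y\rangle}=e^{|h|^2/2}+o(1)$ for every bounded sequence $h$.

Given sequences $e,e'$, pass to a subsequence on which $\langle e,e'\rangle$ converges. The moment generating functions of both pairs in the lemma then converge everywhere to the same Gaussian one. This implies weak convergence and uniform integrability of $\psi$. Since the sequences were arbitrary, the convergence is uniform. ∎

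**Proof of the theorem.** Let $\chi:\mathbb R\to[-1,1]$ be continuous and even, with $\mathbb E\chi(g_1)=0$. For every unit vector $e$,

$$\big|\mathbb E[\chi(g_k)\,|\langle e,g\rangle|]\big|\le|e_k|,$$

because deleting the term $e_kg_k$ from the inner product makes the expectation zero.

Condition on $v$ and take $e=S^{1/2}v/|S^{1/2}v|$. Then $\langle u,v\rangle=|S^{1/2}v|\,\langle e,y\rangle$ and $\eta u_k=y_k$. Put $I_j=\mathbb E[|S^{1/2}v|\,v_j^2]$. Lemma 7 gives, uniformly in $j$,

$$\begin{aligned}
\big|\mathbb E[\chi(\eta u_k)\,|\langle u,v\rangle|\,v_j^2]\big|&\le\sqrt{\ell_k}\,\mathbb E[|v_k|v_j^2]+o(1)\,I_j,\\
\mathbb E[|\langle u,v\rangle|\,v_j^2]&=\big(\sqrt{2/\pi}+o(1)\big)\,I_j.
\end{aligned}\tag{16}$$

The moment $\mathbb E[|g_i|g_j^2]$ equals $\sqrt{2/\pi}$ or $2\sqrt{2/\pi}$. Lemma 7, applied to $v$, therefore shows that eventually

$$\tfrac12\sqrt{\ell_i}\,\ell_j\le\mathbb E[|v_i|v_j^2]\le2\sqrt{\ell_i}\,\ell_j\qquad\text{for all }i,j.$$

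By Jensen's inequality for the Euclidean norm,

$$I_j\ge\Big(\sum_i\ell_i\big(\mathbb E[|v_i|v_j^2]\big)^2\Big)^{1/2}\ge\tfrac12\tau\ell_j.$$

On the other hand, $\sqrt{\ell_k}\,\mathbb E[|v_k|v_j^2]\le2\ell_k\ell_j=o(\tau\ell_j)$. The first expectation in (16) is thus $o(1)$ times the second, uniformly in $j$.

Sum with the weights $\omega_j$. Lemma 6, applied to $\phi(x)=\chi(\eta x_k)$ and to $\phi=1$, gives $\mathbb E\chi(\eta\nu_k)\to0$. Since $\zeta_k=|\nu_k|$, this proves $\eta\zeta_k\Rightarrow|g_1|$.

By (5) and independence, the normalized pivot converges in law to $g_2/|g_1|$, which is standard Cauchy. The Cauchy distribution function is continuous, so the distribution functions converge uniformly. Evaluating them at $-d_k/\eta$ gives (8).

If instead $\limsup\rho_k<1$, then eventually $\eta_k=0$, and (8) follows from (13). The general case splits into these two along subsequences. ∎

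## E Proofs of Theorem 3(c) and Corollary 5

**Theorem 3(c).** By (5), the conditional probability of $s_k=-1$ given the first $k-1$ rows of $M$ is $q_k=\Phi(-d_k\zeta_k)$. The sign $s_k$ depends only on the first $k$ rows. Successive conditioning gives

$$\mathbb E\prod_k\frac{\mathbf 1\{s_k=1\}}{1-q_k}=1.$$

Since $(1-q)^{-1}\ge e^q$, for every $T>0$,

$$\mathbb P\Big(\widehat W=W^*,\ \sum_kq_k\ge T\Big)\le e^{-T}. \tag{17}$$

Choose $\alpha>0$ such that eventually $\rho_n\ge1+2\alpha$. Fix an integer $J$ and a number $y>0$. For $n-J<k\le n$, we have $r_k\ge r_n-J\to\infty$. By (12), eventually also

$$\rho_k\ge\rho_n(1-J/r_n)\ge1+\alpha.$$

Theorem 4 thus applies to these $J$ indices, and (15) gives $d_k\le\eta_k/\sqrt\alpha$.

Each of the indices satisfies $\eta_k\zeta_k>y$ with probability $2\Phi(-y)+o(1)$. By Markov's inequality, more than half of them do so with probability at most $4\Phi(-y)+o(1)$. Otherwise $\sum_kq_k\ge\frac J2\Phi(-y/\sqrt\alpha)$. Hence (17) yields

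$$\limsup\mathbb P(\widehat W=W^*)\le4\Phi(-y)+\exp\Big(-\frac J2\,\Phi(-y/\sqrt\alpha)\Big).$$

Let $J\to\infty$ and then $y\to\infty$. ∎

**Corollary 5.** Suppose that $d_1/d_n\le\Lambda$, and fix $0<\alpha<\frac12$. Since $r_k\ge k/\Lambda^4$, formula (8) holds uniformly over the indices with $k\ge\alpha n$ and $|\rho_k-1|\ge\alpha$.

If some index has $|\rho_k-1|<\alpha$, then $\rho_n\ge\frac12$. Every increment $\rho_j-\rho_{j-1}$ is then at least $1/(2\Lambda^2n)$, so there are at most $4\alpha\Lambda^2n+1$ such indices. Because $d_k^2\le\Lambda^2\|W^*\|^2/n$, all excluded indices together contribute $O(\alpha+1/n)\|W^*\|^2$ to either side of the claimed formula. Take expectations in (4), let $n\to\infty$, and then let $\alpha\to0$.

If $d_1/d_n\to1$ and $\rho_n\to\rho$, then (7) gives $\eta_k^2/d_k^2=\max(\rho k/n-1,0)+o(1)$ uniformly in $k$. The expected fraction of wrong signs therefore tends to

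$$\frac1{\pi\rho}\int_1^\rho\arctan\sqrt{x-1}\,dx=\frac1{\pi\rho}\Big[x\arctan\sqrt{x-1}-\sqrt{x-1}\Big]_1^\rho,$$

which is (9). ∎
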